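# A Square-Root Law for the Shared Dimension of Globally Invertible Latent Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theory asserts that single-domain data determine the latent variables of a nonlinear causal model under global invertibility, independence and minimality. We work out what these conditions say about the dimension $k$ of the shared variable. Suppose that two views have a positive $C^2$ joint density, and let $r$ be the largest rank of the cross-Hessian of its logarithm. If the latent variables are independent, and the generation map and its inverse are differentiable, then $r\le k+\lfloor k^2/4\rfloor$. Analytic minimal models attain this bound for every $k$. For positive Schwartz densities on $\mathbb R^d\times\mathbb R^d$ with $3\le r\le d$, every minimal model has $2\sqrt{r+1}-2\le k\le 2d-2$. For each such $r$ and $d$, we construct a single density with minimal models of every integer dimension in this range. For $n$ views we prove a corresponding bound with a Turán number in place of $\lfloor k^2/4\rfloor$. It is sharp among invertible models with independent latent variables.

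## 1 INTRODUCTION

To learn what several views have in common, one must decide how large the shared representation should be. Linear theory settles this by a rank: a $k$-dimensional common cause of two Gaussian views has to account for a cross-covariance of rank at most $k$. A nonlinear counterpart of the cross-covariance is the cross-Hessian $\nabla_{\mathbf v_1}\nabla_{\mathbf v_2}^{\top}\log p$, whose rank is unchanged when either view is reparametrized. Li et al. (2026) bound this rank by the latent dimension under an affine-derivative condition.

The paper *Latent Variable Identifiability in Nonlinear Causal Models with Single-domain Data under Minimality Condition*, called the source paper below, imposes no such functional form. It assumes that the latent variables are independent, that they can be recovered from all views together, and that no model of the same data has a strictly less informative shared variable. Its Theorem 1 claims that these conditions identify each latent variable. Its algorithms need the latent dimension in advance, which it lists as a limitation.

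In this paper, we ask how far the three conditions constrain that dimension. They give a lower bound, but only of the order of the square root of the rank. They do not determine the dimension, so the identifiability claim fails even if it is weakened to a claim about dimensions. Our contributions are:

- **A sharp lower bound.** For two views with a positive $C^2$ density, differentiable invertibility and independence imply $k\ge 2\sqrt{r+1}-2$. Models that locate a hidden point by triangulation attain the integer form of this bound (Thm. 1).
- **The exact range left open by minimality.** For positive Schwartz densities with two $d$-dimensional views and $3\le r\le d$, minimal dimensions lie between $2\sqrt{r+1}-2$ and $2d-2$. One distribution can realize all of them (Thm. 2).
- **The bound for any number of views.** Under the assumptions of the first bullet, the nonlinear gain for $n$ views is at most a Turán number, and this is attained (Thm. 3).

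## 2 RELATED WORKS

**Latent variable identifiability.** Von Kügelgen et al. (2021) and Lyu et al. (2022) identify a shared variable when each view is invertible on its own. Kong et al. (2023) require only joint invertibility, together with conditions on the span and support of the Jacobian. The source paper replaces those conditions by minimality. Non-uniqueness of minimal separating variables is classical. For a correlated Gaussian pair either coordinate will serve, which already contradicts the source paper's Theorem 1. In the linear Gaussian theory, however, all minimal choices have the same dimension (van Putten & van Schuppen, 1983). We determine how badly this last property fails in nonlinear models.

**Rank constraints.** Sullivant et al. (2010) characterize cross-covariance ranks in linear models. Prashant et al. (2025) use the Jacobian of a conditional mean for a class of nonlinear models. Hanna et al. (2023) define a common information dimension and compute it for Gaussian vectors with linear maps. The closest work is Li et al. (2026), from which we take the cross-Hessian as a probe of latent dimension. We show that their linear bound fails when global invertibility replaces their affine-derivative condition, and we give the optimal substitute.

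**Partitions into rectangles.** Ranks of mixed Hessians bound real-valued communication (Abelson, 1980) and the dimension of message spaces in decentralized mechanisms (Chen, 1992). Those arguments use a function that is constant on the cells of a partition into product sets. We borrow this viewpoint. A density also picks up a Jacobian on each cell, and this produces our quadratic term. For intersecting flats, that Jacobian is familiar in integral geometry (Schneider & Weil, 2008). The cyclic pattern behind Thm. 2 is inspired by the pinwheel partitions of communication complexity (see Kushilevitz, 1992).

## 3 PRELIMINARY

The observed variables, or views, are $\mathbf v=(\mathbf v_1,\dots,\mathbf v_n)$ with $\mathbf v_i\in\mathbb R^{d_i}$ and $n\ge2$. Throughout, $\mathbf v$ takes values in an open set $\mathcal V$ and has a positive $C^2$ density $p$ there.

We use the source paper's structural causal models on a powerset bipartite graph (PBG-SCMs). There is one latent block $\mathbf s_B$ for each nonempty $B\subseteq\{1,\dots,n\}$, and $\mathbf v_i$ is a function $g_i$ of the blocks with $i\in B$. Each block ranges over a smooth manifold without boundary, such as an open set, or a point if the block is constant. Dimension always means manifold dimension. The product of these manifolds is $\mathcal S$.

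**Assumption 1** *(Conditions of the source paper).*

- *i [Invertibility] The map $g=(g_1,\dots,g_n):\mathcal S\to\mathcal V$ is a bijection, and both $g$ and $g^{-1}$ are differentiable.*
- *ii [Independence] The latent blocks are mutually independent.*

A *model* of $p$ is a PBG-SCM that generates $p$ and satisfies Assumption 1. We regard its latent variables as functions on $\mathcal V$. Write $\mathbf z'\preceq\mathbf z$ if $\mathbf z'$ is a function of $\mathbf z$. Write $\mathbf z'\sim\mathbf z$ if the converse also holds, and $\mathbf z'\prec\mathbf z$ if it does not.

**Definition 3.1** *(Minimality). A two-view model with shared block $\mathbf z$ is minimal if no model of the same density has a shared block $\mathbf z'\prec\mathbf z$.*

This is the third condition of the source paper.

**Definition 3.2** *(Cross-Hessian rank). Let $H_{ij}=\nabla_{\mathbf v_i}\nabla_{\mathbf v_j}^{\top}\log p$. Define*
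$$r(\mathbf v)=\min\Big\{\sum_i\operatorname{codim}E_i:\ E_i^{\top}H_{ij}(\mathbf v)E_j=0\ \text{ for all }i\ne j\Big\},$$
*where $E_i$ ranges over the subspaces of $\mathbb R^{d_i}$. Put $r=\max_{\mathbf v}r(\mathbf v)$.*

For two views, $r(\mathbf v)=\operatorname{rank}H_{12}(\mathbf v)$. Indeed, restricting a bilinear form lowers its rank by at most the sum of the codimensions, and $E_1=\mathbb R^{d_1}$, $E_2=\ker H_{12}$ gives equality. For Gaussian data, $r$ is the least number of linear functions of $\mathbf v$ given which the views are independent.

**Notations.** We write $\gamma$ for the standard Gaussian density in any dimension, and $(M;N)$ for matrices stacked vertically. A density is Schwartz if it and all its derivatives decay faster than every power.

## 4 REDUCTION TO A SINGLE SHARED VARIABLE

Given a model, concatenate all blocks with $|B|\ge2$ into one variable $\mathbf z$, and put $k=\dim\mathbf z$. Writing $\mathbf s_i$ for the private blocks, we have
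$$\mathbf v_i=g_i(\mathbf z,\mathbf s_i),\qquad i=1,\dots,n.\tag{1}$$
Since $Dg$ is invertible, each $D_{\mathbf s_i}g_i$ is injective. Let $T_i\subseteq\mathbb R^{d_i}$ be its image. Then
$$\ker D_{\mathbf v}\mathbf z=T_1\oplus\dots\oplus T_n.\tag{2}$$

**Definition 4.1** *(Type). The type of a model is $(k_1,\dots,k_n)$, where $k_i=d_i-\dim\mathbf s_i=\operatorname{codim}T_i$. Thus $k=\sum_ik_i$.*

Two facts about two-view models will be used repeatedly. They are proved in Appendix A.1.

**Lemma 4.1** *(Coarsening). Let $\mathcal V$ be connected, and let two models of $p$ satisfy $\mathbf z'=\phi(\mathbf z)$. Then $\phi$ is differentiable, $D\phi$ is onto, and $k_i'\le k_i$ for $i=1,2$. Moreover, $\mathbf z'\sim\mathbf z$ if and only if $k'=k$.*

**Lemma 4.2** *(Normalization). Let $G(t_1,\zeta,t_2)=(G_1(\zeta,t_1),G_2(\zeta,t_2))$ be a smooth diffeomorphism of Euclidean spaces. Suppose that $G^{-1}(\mathbf v)$ has a positive Schwartz density of the form $\alpha(t_1,\zeta)\beta(t_2,\zeta)$. Then $p$ has a smooth model with standard Gaussian latent variables in which $\mathbf z$ is a diffeomorphic function of $\zeta$.*

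In particular, every positive Schwartz density has a *one-sided model*, with $\mathbf z\sim\mathbf v_1$ and type $(d_1,0)$.

## 5 DIMENSION OF SHARED VARIABLES IN PBG-SCMS

We treat two views first, and then any number.

### 5.1 DIMENSION RESULTS FOR BASIS MODEL

**Basis Model.** As in the source paper, this is Eq. 1 with $n=2$.

**Theorem 1** *(Square-root law).*

*(a) Every basis model of type $(k_1,k_2)$ for a positive $C^2$ density satisfies $r+1\le(k_1+1)(k_2+1)$. Hence*
$$r\le k+\lfloor k^2/4\rfloor,\qquad\text{or equivalently}\qquad k\ge2\sqrt{r+1}-2.$$

*(b) For every $(k_1,k_2)\neq(0,0)$, let $d=(k_1+1)(k_2+1)-1$. There is a minimal real-analytic model of this type, with standard Gaussian latent variables and $\mathcal V=\mathbb R^d\times\mathbb R^d$, such that $r(\mathbf v)=d$ almost everywhere. The same distribution also has a minimal model with shared dimension $d$.*

**Remark.** If $k_1=0$ or $k_2=0$, part (a) is the familiar bound $r\le k$. The extra term $k_1k_2$ appears when each view places its own constraints on $\mathbf z$. Part (a) needs no continuity of $Dg$, although its conclusion concerns second derivatives of $p$.

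**Theorem 2** *(Range of minimal dimensions). Let $3\le r\le d$ be integers.*

*(a) If $p$ is a positive Schwartz density on $\mathbb R^d\times\mathbb R^d$ with cross-Hessian rank $r$, then every minimal model of $p$ has*
$$\lceil2\sqrt{r+1}\,\rceil-2\ \le\ k\ \le\ 2d-2.\tag{3}$$

*(b) For every $\varepsilon>0$ there is such a density, with $\Pr(r(\mathbf v)=r)\ge1-\varepsilon$, that has a minimal model for every integer $k$ in this range. All these models are smooth and have standard Gaussian latent variables.*

**Remark.** With $r=d=99$, one distribution has minimal shared variables of every dimension from $18$ to $196$. With $r=3$, the range is from $2$ to $2d-2$. Each of these models satisfies all three conditions of the source paper, so any of them could be the ground truth.

The source paper's proof breaks where it applies its Lemma A.1, a statement about functions of one random scalar, along a line on which the other latent coordinates are held fixed. Independence need not survive this conditioning.

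### 5.2 DIMENSION RESULTS FOR GENERAL MODEL

**General Model.** Now let $n\ge2$ be arbitrary, so that $k$ is the total dimension of all shared blocks. Let $\tau_n(k)$ be the maximum of $\sum_{i<j}k_ik_j$ over nonnegative integers with $k_1+\dots+k_n=k$. This is the number of edges of the $n$-partite Turán graph on $k$ vertices.

**Theorem 3** *(General model bound). Every model of a positive $C^2$ density satisfies*
$$r\ \le\ k+\sum_{i<j}k_ik_j\ \le\ k+\tau_n(k).\tag{4}$$
*For every type there is a real-analytic model with standard Gaussian latent variables such that $r(\mathbf v)=k+\sum_{i<j}k_ik_j$ almost everywhere.*

**Sketch of proof.** On a level set of $\mathbf z$, the function $1/p$ is a product of one factor per view and a $k\times k$ determinant, in which view $i$ supplies $k_i$ rows. Fix the rows of the earlier views. View $i$ then interacts with the later ones only through a point of a Grassmannian of dimension $k_i\sum_{j>i}k_j$. Restricting to the level set costs another $k$ dimensions. The full proof is in Appendix A.3.

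**Remark.** Since $\tau_n(k)=\binom k2$ for $n\ge k$, a nonlinear shared variable of dimension $k$ can locally do the work of $k(k+1)/2$ linear ones, and no more.

## 6 EXAMPLES

**Triangulation model.** Fix a type, and split $\mathbf z=(z_1,\dots,z_n)$ with $z_i\in\mathbb R^{k_i}$. Indices are taken modulo $n$. The private block $\mathbf s_i$ consists of matrices $A_{ij}\in\mathbb R^{k_i\times k_j}$ for $j\ne i$ and a vector $\xi_i\in\mathbb R^{k_{i+1}}$. All latent coordinates are independent standard Gaussians. Define a block matrix $U$ by
$$U_{ii}=0,\qquad U_{ij}=\frac{A_{ij}}{n\sqrt{1+\|A_{ij}\|_F^2}},$$
so that $\|U\|\le1-1/n$. The views are
$$\mathbf v_i=\big((A_{ij})_{j\ne i},\,u_i,\,x_i\big),\qquad u_i=z_i-\sum_{j\ne i}U_{ij}h(z_j),\qquad x_i=\xi_i+h(z_{i+1}).\tag{5}$$
The function $h$ acts coordinatewise. It is the identity, except in the proof of Thm. 2. There it is smooth and compactly supported, with $h(0)=0$ and $|h'|\le1$.

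The map $\mathbf z\mapsto\mathbf z-Uh(\mathbf z)$ is bijective by the contraction principle, and the inverse of its derivative has norm at most $n$. So $g$ is a smooth diffeomorphism, and it is analytic when $h$ is the identity. Also $|g(\mathbf s)|\le C|\mathbf s|$, and every derivative of $g^{-1}$ has polynomial growth. Hence $p$ is a positive Schwartz density.

For type $(1,1)$, each view reports a line through a hidden point of the plane, and a noisy position along that line. The shared dimension is $2$, while the cross-Hessian rank is $3$.

**A model without invertibility.** Let $z$ be a Gaussian scalar, $\mu(z)=(z,z^2,\dots,z^d)$, and $\mathbf v_i=\mu(z)+\mathbf s_i$ with independent standard Gaussian noise. Then $H_{12}=\operatorname{Cov}(\mu(z)\mid\mathbf v)$ is positive definite. Thus, without invertibility, no function of $k$ bounds $r$.

## 7 CONCLUSION

For data with a positive $C^2$ density, invertibility and independence force the shared dimension to grow at least like the square root of the cross-Hessian rank, and this is optimal. For two views, minimality can leave the whole range in Eq. 3 open. A theory that identifies the shared variable, or even its size, therefore needs further assumptions.

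**Limitations.** 1. Singular joint distributions, such as those with an exactly duplicated coordinate, are not covered. 2. The density in Thm. 2(b) is smooth but not analytic, and its cross-Hessian vanishes on an open set. For analytic densities of almost everywhere full rank, we prove only the quadratic gap of Thm. 1(b). 3. For $n\ge3$, the extremal models have the least possible total shared dimension, but we do not prove that they satisfy the source paper's hierarchical minimality condition.

## REFERENCES

*Latent Variable Identifiability in Nonlinear Causal Models with Single-domain Data under Minimality Condition.* Manuscript (the source paper).

H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 1980.

P. Chen. A lower bound for the dimension of the message space of the decentralized mechanisms realizing a given goal. *J. Math. Econ.*, 1992.

O. Hanna, X. Li, S. Diggavi, and C. Fragouli. Common information dimension. arXiv:2305.06469, 2023.

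L. Kong, B. Huang, F. Xie, E. Xing, Y. Chi, and K. Zhang. Identification of nonlinear latent hierarchical models. *NeurIPS*, 2023.

E. Kushilevitz. Privacy and communication complexity. *SIAM J. Discrete Math.*, 1992.

Z. Li, R. Cai, F. Xie, et al. Hessian rank constraint for learning structure of nonlinear latent variable models. arXiv:2609.24241, 2026.

Q. Lyu, X. Fu, W. Wang, and S. Lu. Understanding latent correlation-based multiview learning and self-supervision: An identifiability perspective. *ICLR*, 2022.

P. Prashant, I. Ng, K. Zhang, and B. Huang. Differentiable causal discovery for latent hierarchical causal models. *ICLR*, 2025.

M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 1952.

W. Rudin. *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.*, 2010.

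C. van Putten and J. H. van Schuppen. The weak and strong Gaussian probabilistic realization problem. *J. Multivariate Anal.*, 1983.

J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.

# A APPENDIX

### A.1 PROOFS OF LEMMAS 4.1 AND 4.2

**Proof of Lemma 4.1.** Fixing the private blocks in $\mathbf z'\circ g$ gives $\phi$, so $\phi$ is differentiable. We have $D\mathbf z'=D\phi\,D\mathbf z$. Since $D\mathbf z'$ is onto, so is $D\phi$. Also $\ker D\mathbf z\subseteq\ker D\mathbf z'$, so Eq. 2 gives $T_i\subseteq T_i'$ and $k_i'\le k_i$. By symmetry, $\mathbf z'\sim\mathbf z$ implies $k'=k$.

Conversely, let $k'=k$. Each level set $F$ of $\mathbf z$ is a closed subset of a level set $F'$ of $\mathbf z'$. They are topological manifolds of the same dimension, so $F$ is open in $F'$ by invariance of domain. The product $\mathcal S'$ is homeomorphic to $\mathcal V$, so its factors are connected, and hence so is $F'$. Therefore $F=F'$ and $\phi$ is injective. $\square$

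**Proof of Lemma 4.2.** We use the transformation of Rosenblatt (1952). Marginals of a positive Schwartz density are positive and Schwartz. Thus every one-dimensional conditional distribution function is smooth in all its arguments, has positive derivative in its own variable, and has range $(0,1)$.

Composing successive conditional distribution functions with the Gaussian quantile function gives a diffeomorphism $\mathbf z=F(\zeta)$ with $\mathbf z$ standard Gaussian. It also gives smooth families of diffeomorphisms $\mathbf s_i=F_i(t_i;\zeta)$ with $\mathbf s_i$ standard Gaussian given $\zeta$. The factorization makes $t_1,t_2$ independent given $\zeta$, so $\mathbf s_1,\mathbf z,\mathbf s_2$ are mutually independent. Substituting the inverse maps into $G$ gives the model. $\square$

### A.2 LEMMA FOR THM. 3

**Lemma A.1** *(Determinantal kernels). Let $X,Y$ be open subsets of Euclidean spaces. Let $\ell:X\times Y\to\mathbb R$ be continuous and differentiable in $x$, with $\nabla_x\ell$ differentiable in $y$. Suppose that, for almost every $(x,y)$,*
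$$e^{\ell(x,y)}=\alpha(x)\beta(y)\,\big|\det(M(x);N(y))\big|,\tag{6}$$
*where $\alpha,\beta>0$, $M(x)\in\mathbb R^{a\times(a+b)}$ and $N(y)\in\mathbb R^{b\times(a+b)}$ are arbitrary functions. Then $\operatorname{rank}D_y\nabla_x\ell\le ab$ everywhere.*

**Proof.** Suppose that the rank is at least $m=ab+1$ at some point with first coordinate $x_0$. Then the vectors $\nabla_x\ell(x_0,y)$, $y\in Y$, have an affine span of dimension at least $m$. So there are $y_0,\dots,y_m$ such that
$$F(x)=\big(\ell(x,y_j)-\ell(x,y_0)\big)_{j=1}^m$$
has surjective derivative at $x_0$. This property is open in the $y_j$. By Fubini's theorem, we may choose them so that Eq. 6 holds at every $(x,y_j)$ for almost all $x$.

Put $N_j=N(y_j)$. For such $x$, the matrix $(M(x);N_0)$ is invertible. Fix $M_*$ with $(M_*;N_0)$ invertible. Then $M(x)=S(M_*+CN_0)$ for some invertible $S$ and some $C\in\mathbb R^{a\times b}$. The factors $\alpha(x)$ and $\det S$ cancel in the ratio, leaving
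$$e^{2F_j(x)}=\left(\frac{\beta(y_j)\det(M_*+CN_0;N_j)}{\beta(y_0)\det(M_*;N_0)}\right)^2.$$
The right sides are $ab+1$ fixed polynomials in the $ab$ entries of $C$, so they are algebraically dependent. Hence some nonzero polynomial vanishes at $(e^{2F_1(x)},\dots,e^{2F_m(x)})$ for almost all $x$, and by continuity for all $x$. It follows that $F(X)$ has empty interior.

On the other hand, let $L$ be a right inverse of $DF(x_0)$. For small $\delta>0$ and any $|c|\le\delta/2$, the continuous map
$$w\mapsto w+c-\big(F(x_0+Lw)-F(x_0)\big)$$
sends the ball $|w|\le\delta$ into itself. By Brouwer's theorem it has a fixed point, so $F(x_0)+c\in F(X)$. Thus $F(X)$ contains a ball, a contradiction. $\square$

### A.3 PROOF OF THM. 3

**Step 1. Factor the density.** The bound is local. Conditioning on a product of coordinate patches preserves independence and multiplies $p$ by a constant. So we may assume that all blocks range over open subsets of Euclidean spaces.

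Let the rows of $Q_i$ and $R_i$ be orthonormal bases of $T_i^\perp$ and $T_i$, respectively. Put
$$M_i=Q_iD_{\mathbf z}g_i\in\mathbb R^{k_i\times k},\qquad c_i=|\det(R_iD_{\mathbf s_i}g_i)|>0.$$
These can be chosen to depend only on $(\mathbf z,\mathbf s_i)$. In these bases $Dg$ is block triangular, because $Q_iD_{\mathbf s_j}g_i=0$ for all $i,j$. Therefore
$$|\det Dg|=|\det(M_1;\dots;M_n)|\prod_ic_i.$$

The change-of-variables formula holds for every injective, everywhere differentiable map between open subsets of a Euclidean space (Rudin, 1987, Thm. 7.26). So $\mathbf s$ has the positive density $p(g(\mathbf s))|\det Dg(\mathbf s)|$. By independence, this equals $p_z(\mathbf z)\prod_ip_i(\mathbf s_i)$ almost everywhere, with factors that we may take positive and finite. Thus, almost everywhere,
$$\frac1{p(g(\mathbf s))}=\frac{|\det(M_1;\dots;M_n)|}{p_z(\mathbf z)}\prod_i\frac{c_i(\mathbf z,\mathbf s_i)}{p_i(\mathbf s_i)}.\tag{7}$$

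**Step 2. Compare one view with the later ones.** Fix $i<n$ and put $b_i=\sum_{j>i}k_j$. For almost every $(\mathbf z,\mathbf s_{<i})$, Eq. 7 holds for almost every $(\mathbf s_i,\mathbf s_{>i})$. Fix such a value.

The matrix $(M_1;\dots;M_{i-1})$ is now constant and has full row rank. Let the columns of $P$ be a basis of its kernel, which has dimension $k_i+b_i$. The determinant in Eq. 7 is a nonzero constant multiple of $\det(M_iP;\dots;M_nP)$.

So Lemma A.1 applies to $\ell=-\log p\circ g$, with $x=\mathbf s_i$, $y=\mathbf s_{>i}$, $a=k_i$ and $b=b_i$. Its differentiability hypothesis holds because $p$ is $C^2$ and $D_{\mathbf s_i}g_i$ does not depend on $y$. For $j>i$,
$$D_{\mathbf s_j}\nabla_{\mathbf s_i}\ell=-(D_{\mathbf s_i}g_i)^{\top}H_{ij}\,D_{\mathbf s_j}g_j.$$
Consequently the subspace
$$E_i=\{w\in T_i:\ w^{\top}H_{ij}T_j=0\text{ for all }j>i\}$$
has codimension at most $k_ib_i$ in $T_i$. Put $E_n=T_n$.

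**Step 3. Sum the codimensions.** At almost every $\mathbf s$, these subspaces are admissible in Def. 3.2, and
$$\sum_i\operatorname{codim}E_i\le k+\sum_{i<j}k_ik_j.$$
So Eq. 4 holds for $r(\mathbf v)$ on a dense subset of $\mathcal V$. Each set $\{r(\mathbf v)\le m\}$ is closed, since the $H_{ij}$ are continuous and Grassmannians are compact. The bound therefore holds everywhere.

**Step 4. Attain the bound.** Take Eq. 5 with $h$ the identity. It has the prescribed type, $\mathbf z=(I-U)^{-1}u$, and
$$\log p=\text{const}-\tfrac12\sum_{i\ne j}\|A_{ij}\|_F^2-\tfrac12|\mathbf z|^2-\tfrac12\sum_i|x_i-z_{i+1}|^2-\log\det(I-U).$$
Near $\mathbf v=0$ we have $\mathbf z=u+O(|\mathbf v|^2)$. Since $\operatorname{tr}U=0$, we also have $-\log\det(I-U)=\frac12\operatorname{tr}U^2+O(|\mathbf v|^3)$. The quadratic terms of $\log p$ that involve two different views are therefore
$$\sum_ix_i^{\top}u_{i+1}+\frac1{n^2}\sum_{i<j}\operatorname{tr}(A_{ij}A_{ji}).\tag{8}$$

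Every observed coordinate occurs in exactly one monomial of Eq. 8. So the symmetric matrix with off-diagonal blocks $H_{ij}$ and zero diagonal blocks is invertible at $0$. By analyticity it is invertible almost everywhere.

The bilinear form of this matrix vanishes on $\bigoplus_iE_i$ for any admissible subspaces. Where the matrix is invertible, such a sum has codimension at least
$$\tfrac12\sum_id_i=k+\sum_{i<j}k_ik_j.$$
If a view is empty, append an independent Gaussian coordinate to it and to its private block. Such padding changes neither the type nor $r(\mathbf v)$. $\square$

### A.4 PROOF OF THM. 1

Part (a) is Thm. 3 with $n=2$, together with $k_1k_2\le\lfloor k^2/4\rfloor$.

For (b), take Eq. 5 with $n=2$ and $h$ the identity. Both views have dimension $d$, and $r(\mathbf v)=d$ almost everywhere by Step 4 above. By Lemma 4.1, a model with $\mathbf z'\prec\mathbf z$ would have $k_i'\le k_i$, with at least one strict inequality. Then $(k_1'+1)(k_2'+1)<d+1$, contradicting (a). So the model is minimal.

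The density is positive and Schwartz, so it also has a one-sided model, of type $(d,0)$. The same argument shows that this model is minimal. $\square$

### A.5 PROOF OF THM. 2

**Part (a).** The lower bound is Thm. 1. If $k\ge2d-1$, one private block, say $\mathbf s_1$, has dimension zero. Its range is connected, so it is constant, and $\mathbf v_1\preceq\mathbf z$. The one-sided model has $\mathbf z'\sim\mathbf v_1$ and $k'=d<k$. By Lemma 4.1, $\mathbf z'\prec\mathbf z$, so the model is not minimal.

**Part (b).** We first build a model of the least dimension. We then enlarge its shared variable and twist it so that the added coordinates cannot be removed.

**Step 1. The density.** Let $\kappa=\lceil2\sqrt{r+1}\,\rceil-2$. It is the least nonnegative integer with $\kappa+\lfloor\kappa^2/4\rfloor\ge r$, so $2\le\kappa\le r$. Put $k_1=\lfloor\kappa/2\rfloor$ and $k_2=\lceil\kappa/2\rceil$. Take Eq. 5 with $n=2$ and three changes:

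- Keep only $r-\kappa\le k_1k_2$ entries of $A_{12}$ and the transposed entries of $A_{21}$. Set the others to zero and delete them from $\mathbf s$ and $\mathbf v$.
- Pad each view with $d-r$ private standard Gaussian coordinates.
- Take $h$ smooth and compactly supported, with $|h'|\le1$ and $h(t)=t$ on $[-R,R]$.

As in Section 6, this gives a smooth model $g$ of a positive Schwartz density $p$ on $\mathbb R^d\times\mathbb R^d$. Each view has $r$ coordinates besides the padding, so $r(\mathbf v)\le r$.

On $\{|\mathbf z|_\infty<R\}$, the density agrees with the analytic one in which $h$ is the identity. That density has rank $r$ at the origin by Eq. 8, and hence almost everywhere. So $\Pr(r(\mathbf v)=r)\ge1-\varepsilon$ for large $R$.

This model has $k=\kappa$, and it is minimal by Thm. 1 and Lemma 4.1.

If $\kappa=2$, then $r=3$, and we obtain $k=3$ as follows. Apply Lemma 4.2 with $t_1$ the padding of $\mathbf v_1$, with $\zeta$ its other three coordinates, and with $t_2=\mathbf v_2$. The resulting model has type $(3,0)$, and it is minimal by the same two results.

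It remains to treat $\max(\kappa,4)\le k\le2d-2$.

**Step 2. Enlarge and twist the shared variable.** Write $k=a_1+a_2$ with $\max(k_\nu,2)\le a_\nu\le d-1$. For $\nu=1,2$, let $I_\nu$ index the coordinates of $z_\nu$ together with $a_\nu-k_\nu$ coordinates of $\mathbf s_\nu$. Let $\zeta\in\mathbb R^k$ collect the coordinates in $I_1\cup I_2$. Let $t_\nu$ be the remaining $d-a_\nu\ge1$ coordinates of $\mathbf s_\nu$.

Choose $\zeta^0$ with every coordinate at distance more than $2$ from the support of $h$. Put $\delta=\zeta-\zeta^0$ and $\Omega=\{|\delta|_\infty<2\}$. On $\Omega$, up to the order of coordinates, $g$ is simply
$$\mathbf v_\nu=(t_\nu,\zeta_{I_\nu}),\qquad\nu=1,2.\tag{9}$$

Split each $I_\nu$ into nonempty parts $I_\nu'$ and $I_\nu''$. Draw all arcs in the pattern
$$I_1'\to I_2'\to I_1''\to I_2''\to I_1'.$$
This directed graph is strongly connected and has no pair of opposite arcs.

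For each arc $j\to i$ with $i\in I_\nu$, choose a nonzero, smooth, compactly supported function $\theta_{ji}(t_\nu)$. For each $\nu$, make these supports pairwise disjoint. Choose a smooth $\psi$ supported in $(-1,1)$ with $\psi(0)=1$. Choose a smooth $\chi$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$, and put $X(\delta)=\prod_c\chi(\delta_c)$.

Define $\Psi(t_1,\zeta,t_2)=(t_1,\zeta^*,t_2)$ by
$$\zeta_i^*=\zeta_i+\eta\,X(\delta)\,\psi(\delta_i)\sum_{j\to i}\theta_{ji}(t_\nu)\,\delta_j,\qquad i\in I_\nu.\tag{10}$$
For small $\eta>0$, this is a compactly supported, $C^1$-small perturbation of the identity, and hence a diffeomorphism. It fixes every point outside $\Omega$, so it preserves $\Omega$.

Put $G=g\circ\Psi$. Its $\nu$-th view is $(t_\nu,\zeta^*_{I_\nu})$ on $\Omega$ and $g_\nu$ elsewhere. Membership in $\Omega$ depends only on $\zeta$. Therefore $G_\nu$ depends only on $(\zeta,t_\nu)$.

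**Step 3. The twist gives a model of the same density.** We have $\det D\Psi=\det D_\zeta\zeta^*$. For fixed $(t_1,t_2)$, Eq. 10 moves at most one coordinate $i\in I_1$ and at most one coordinate $j\in I_2$. Hence
$$\det D\Psi=\partial_i\zeta_i^*\,\partial_j\zeta_j^*-\partial_j\zeta_i^*\,\partial_i\zeta_j^*.$$

The second product has the factor $\psi(\delta_i)\psi(\delta_j)$. Where that factor is nonzero, $\partial_iX=\partial_jX=0$. At such a point, $\partial_j\zeta_i^*\ne0$ requires the arc $j\to i$, and $\partial_i\zeta_j^*\ne0$ requires the opposite arc. So the second product always vanishes.

The density of $G^{-1}(\mathbf v)=\Psi^{-1}(\mathbf s)$ is therefore
$$\prod_{\nu=1}^2\Big[\gamma(t_\nu)\prod_{i\in I_\nu}\gamma(\zeta_i^*)\,\partial_i\zeta_i^*\Big].$$
The $\nu$-th bracket depends only on $(t_\nu,\zeta)$. The density is smooth and positive, and it is Gaussian outside a compact set, so it is Schwartz. Lemma 4.2 gives a model of $p$ whose shared variable is a diffeomorphic function of $\zeta$.

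**Step 4. This model is minimal.** Let another model of $p$ have $\mathbf z'=\phi(\zeta)$, and put $K=\ker D\phi(\zeta^0)$. By Lemma 4.1, $\dim K=k-k'$.

At any point $(t_1,\zeta^0,t_2)$ we have $D_t\zeta^*=0$ and
$$J(t):=D_\zeta\zeta^*=I+\eta\sum_{j\to i}\theta_{ji}\,e_ie_j^{\top}.$$
By Eq. 9, the kernel of $D_{\mathbf v}\mathbf z'$ at the image point is the direct sum of all $t$-directions and $J(t)K$. By Eq. 2, this kernel is invariant under projection onto either view. Let $P_\nu$ be the projection onto the coordinates $I_\nu$. It follows that $K$ is invariant under $J(t)^{-1}P_\nu J(t)$ for every $t$.

Choosing $t$ outside all the supports shows that $K$ is invariant under $P_\nu$. Now fix an arc $j\to i$ with $i\in I_\nu$, and choose $t$ so that only $\theta_{ji}$ is nonzero. Then $J=I+\lambda e_ie_j^{\top}$ with $\lambda\ne0$. Since $j\notin I_\nu$,
$$J^{-1}P_\nu J=P_\nu+\lambda e_ie_j^{\top}.$$
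Thus $K$ is invariant under $e_ie_j^{\top}$ for every arc $j\to i$.

Suppose that $K$ contains a vector with a nonzero coordinate $j$. Then it contains $e_i$ for each arc $j\to i$, and strong connectivity gives $K=\mathbb R^k$. This means $k'=0$, which contradicts Thm. 1 because $r>0$.

Hence $K=0$ and $k'=k$. Lemma 4.1 gives $\mathbf z'\sim\zeta$, so the model is minimal. $\square$
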